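\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Vs}{V^{\mathrm{stat}}}
\newcommand{\Va}{V^{\mathrm{amb}}}
\DeclareMathOperator{\marg}{marg}
\DeclareMathOperator{\co}{co}

\title{Ambiguous Persuasion without a Second Urn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{cheng2025prior} shows that when a sender and a receiver with Maxmin Expected Utility (MEU) preferences share a set of priors, ambiguous communication does not benefit the sender in games with two states and two actions. This note asks whether she ever needs a source of ambiguity other than the prior itself. I let experiments depend on independent draws, hidden from the receiver, from the distribution that generates the state. In every finite game with full-support priors, any ambiguous experiment can be replaced by a statistical experiment with finitely many draws that gives the receiver the same payoff and the sender at least as much. In general, the number of draws cannot be bounded independently of payoffs. With $n$ draws, the sender's value in such a game is within $O(n^{-1/2})$ of the value of an explicit convex program, and this rate is tight in a binary example.
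\end{abstract}

\section{Introduction}

Ambiguous persuasion, introduced by \cite{beauchene2019}, lets the sender of \cite{kamenica2011} leave the choice of experiment to an ambiguous device such as an Ellsberg urn. \cite{cheng2025exante} shows that the device is worthless when both players have MEU preferences, the prior is unique, and the receiver chooses his plan ex ante. \cite{cheng2026} study when it has value under smooth ambiguity preferences. Closest to this note, \cite{cheng2025prior} gives the MEU players a common set of priors, proves that there is still no gain with binary state and action, and leaves larger games open.

That last model has two urns. One generates the state, the other selects the experiment, and the players regard every combination of the two as possible. In this note, I ask whether the sender needs the second urn if she can draw again from the first. A prosecutor, for example, could commit to a procedure that also depends on the files of other defendants from the same population. Under a single prior, these files are only a randomization device. Under a set of priors, they make the meaning of a message vary with the prior.

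I obtain two results for arbitrary finite games with full-support priors. Theorem \ref{thm:nogain} shows that the second urn is never needed: every ambiguous experiment, including one that itself uses draws, is matched by a single statistical experiment with finitely many draws. The receiver best responds exactly, neither player loses anything, and no genericity condition is imposed. The draws cannot be dispensed with, and no fixed number of them suffices for all payoffs (Proposition \ref{prop:unbounded}). Theorem \ref{thm:value} identifies what the draws are worth. The sender's value converges to that of a convex program in which obedience is required at only one prior, which she chooses. The error is $O(n^{-1/2})$, and this cannot be improved in general (Proposition \ref{prop:rate}). The first urn can be strictly better than the second. In a binary prosecutor's problem, the worst-case conviction rate is $44\%$ with or without an outside urn, at least $56.8\%$ with one draw, and $60\%$ in the limit.

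Data about the prior also appear in \cite{zu2021}, where the sender keeps her recommendations persuasive for a set of candidate priors while she learns, and in \cite{rosenthal2025}, where the receiver knows the prior. Here the data are used to control which priors are worst for the receiver. The use of P\'olya's theorem to turn polynomials into sampling rules comes from the literature on Bernoulli factories \citep{mossel2005,morina2019}, and \cite{dughmi2017} use such factories to obtain exact incentive compatibility from samples in mechanism design.

\section{The Persuasion Game with Draws}

The primitives are those of \cite{cheng2025prior}. There are finite sets $\Omega$ of states and $A$ of actions, payoffs $u_s(a,\omega)$ and $u_r(a,\omega)$, and a nonempty, closed and convex set of priors $P\subseteq\Delta(\Omega)$. \emph{Throughout, every $p\in P$ has full support.}

Fix $n\geq0$. Under prior $p$, the state $\omega$ and the draws $x=(x_1,\dots,x_n)$ are independent, each with distribution $p$. The draws do not enter payoffs. A \emph{statistical experiment with $n$ draws} is a map $\sigma:\Omega\times\Omega^n\to\Delta(M)$, with $M$ finite. An \emph{ambiguous experiment with $n$ draws} is a nonempty, closed and convex set $\Sigma$ of such maps. I identify $\sigma$ with $\{\sigma\}$. The sender commits to $\Sigma$ before anything is realized. The receiver, who will observe only the message, then chooses a plan $\tau:M\to\Delta(A)$. Each player evaluates $(\Sigma,\tau)$ by the lowest expected payoff over $(p,\sigma)\in P\times\Sigma$, and ties are broken in the sender's favor.

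This is Cheng's game with state space $\Omega^{n+1}$ and set of priors $\co\{p^{\otimes(n+1)}\mid p\in P\}$. His revelation principle \citep[Lemma 1]{cheng2025prior} therefore applies: composing the experiments with a best response preserves both payoffs and makes it optimal to follow the resulting recommendations. I thus take $M=A$, and call $\Sigma$ \emph{obedient} if following recommendations is a best response.

The joint distribution of state and action under $(p,\sigma)$ is
\begin{equation}\label{eq:outcome}
\pi^{(p,\sigma)}(\omega,a)=p(\omega)\sum_{x\in\Omega^n}\sigma(a|\omega,x)\,p(x_1)\cdots p(x_n).
\end{equation}
When $n=0$, I also write it as $p\times\sigma$. Call the polynomial map $p\mapsto\pi^{(p,\sigma)}$ the \emph{outcome} of $\sigma$. By full support, the support of $\pi^{(p,\sigma)}$ is the same for all $p\in P$; call it the \emph{support} of $\sigma$.

For any $\pi\in\R^{\Omega\times A}$, let $u_i(\pi)=\sum_{\omega,a}\pi(\omega,a)u_i(a,\omega)$ and $(\marg\pi)(\omega)=\sum_a\pi(\omega,a)$. For $E\subseteq\Omega\times A$, identify $\R^E$ with the vectors that vanish outside $E$. When recommendations are followed, player $i$ receives
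\[
U_i(\Sigma)=\min_{p\in P}\min_{\sigma\in\Sigma}u_i(\pi^{(p,\sigma)}).
\]
Let $\Vs_n$ and $\Va_n$ be the suprema of $U_s$ over obedient statistical and obedient ambiguous experiments with $n$ draws. Both are nondecreasing in $n$, and $\Vs_n\leq\Va_n$. The two values compared in \cite{cheng2025prior} are $\Vs_0$ and $\Va_0$.

\section{Preliminary Analysis}

This section restates Cheng's obedience condition in the form needed below and applies it to binary games.

\subsection{Characterization of Obedience}

Let $\Pi^*$ be the set of $\pi\in\Delta(\Omega\times A)$ such that
\begin{equation}\label{eq:obedience}
\sum_\omega\pi(\omega,a)\,[u_r(b,\omega)-u_r(a,\omega)]\leq0,\quad\forall a,b\in A.
\end{equation}
Let $P_r^*(\sigma)$ be the set of minimizers of $u_r(\pi^{(p,\sigma)})$ over $p\in P$, that is, the receiver's worst-case priors. The next lemma is condition (7) of \cite{cheng2025prior}.

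\begin{lemma}\label{lem:obedience}
$\Sigma$ is obedient if and only if there are finitely many pairs $(p_j,\sigma_j)\in P\times\Sigma$ and weights $\lambda_j>0$ summing to one such that
\begin{equation}\label{eq:certificate}
u_r(\pi^{(p_j,\sigma_j)})=U_r(\Sigma)\ \text{ for all }j,
\quad\text{and}\quad
\bar\pi:=\sum_j\lambda_j\pi^{(p_j,\sigma_j)}\in\Pi^*.
\end{equation}
The priors $p_j$ can be taken to be distinct.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:obedience}]
The receiver plays a bilinear zero-sum game against the compact convex set $\co\{\pi^{(p,\sigma)}\mid p\in P,\sigma\in\Sigma\}$. By the minimax theorem, obedience is optimal if and only if it forms a saddle point with some $\bar\pi$ in this set. This means that $\bar\pi\in\Pi^*$ and $u_r(\bar\pi)=U_r(\Sigma)$, which is \eqref{eq:certificate}. Terms with the same prior can be merged because $\Sigma$ is convex.
\end{proof}

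Both $\Vs_n$ and $\Va_n$ are attained. Indeed, by Carath\'eodory's theorem $|\Omega||A|$ pairs suffice in \eqref{eq:certificate}, and replacing $\Sigma$ by the convex hull of the $\sigma_j$ preserves obedience without lowering $U_s$. Allowing repetitions and zero weights, the sender then maximizes a continuous function over a compact set of tuples $(\lambda_j,p_j,\sigma_j)_j$. The statistical case adds the closed constraint that all $\sigma_j$ coincide. Full disclosure is always feasible.

\subsection{Binary State and Action}\label{sec:binary}

With two actions, the only deviations in \eqref{eq:obedience} lead to constant plans. Hence, for $\pi\in\Delta(\Omega\times A)$,
\begin{equation}\label{eq:twoactions}
\pi\in\Pi^*\iff u_r(\pi)\geq\max_a\sum_\omega(\marg\pi)(\omega)\,u_r(a,\omega).
\end{equation}
Cheng's theorem, and the intermediate value argument behind it, extend to any number of draws.

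\begin{proposition}\label{prop:binary}
If $|\Omega|=|A|=2$, then $\Va_n=\Vs_n$ for every $n\geq0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:binary}]
Let $\Sigma$ satisfy \eqref{eq:certificate}. The correspondence $\sigma\mapsto\co P_r^*(\sigma)$ is upper hemicontinuous with nonempty connected values, so the image of the connected set $\Sigma$ is connected. Since $|\Omega|=2$, this image is an interval. It contains every $p_j$, and hence $\marg\bar\pi$. Thus $\marg\bar\pi$ is an average of worst-case priors of a single $\sigma\in\Sigma$. The corresponding average of the $\pi^{(p,\sigma)}$ has the same marginal as $\bar\pi$ and gives the receiver $U_r(\sigma)\geq u_r(\bar\pi)$, so it lies in $\Pi^*$ by \eqref{eq:twoactions}. Therefore $\sigma$ is obedient, and $U_s(\sigma)\geq U_s(\Sigma)$.
\end{proof}

Although an outside urn is useless in these games, draws are not.

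\paragraph{The Prosecutor's Problem} A defendant is guilty ($G$) with probability $p\in[1/5,2/5]$ and innocent ($I$) otherwise. The judge gets $1$ for a correct verdict, the prosecutor gets $1$ for a conviction, and all other payoffs are $0$. Since the judge can always acquit, an obedient experiment has error probability at most $2/5$ under every prior.

Without draws, let $e_I$ and $e_G$ be the error probabilities in the two states. If $e_I>e_G$, the judge's only worst-case prior is $1/5$. By \eqref{eq:twoactions}, the error probability there is at most $1/5$, so the conviction probability there is at most $2/5$. If $e_I\leq e_G$, then $e_I\leq2/5$, and the conviction probability at $p=1/5$ is $(1-e_G+4e_I)/5\leq11/25$. The choice $e_I=e_G=2/5$ is obedient and secures this bound. Hence $\Va_0=\Vs_0=0.44$.

With one draw, recommend conviction with the following probabilities:
\[
\begin{array}{c|cc}
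 & x_1=I & x_1=G\\\hline
\omega=I & 2/5 & 4/5\\
\omega=G & 1 & 3/5
\end{array}
\]
The error probability is $\frac25(1-p)^2+\frac45p(1-p)+\frac25p^2=\frac25$ for every $p$. So $p=2/5$ is a worst-case prior, \eqref{eq:twoactions} holds there, and the experiment is obedient. The conviction probability is $\frac25+p-\frac45p^2$, which gives $\Vs_1\geq0.568$. Both experiments insure the judge against the prior by acquitting some guilty defendants. The draw shifts these acquittals toward priors under which convictions are plentiful.

\section{Construction of Experiments}

To replace an ambiguous experiment, one might estimate the prior from the draws and use $\sigma_j$ when the estimate is near $p_j$. But estimation errors disturb both conditions in \eqref{eq:certificate}, and these conditions may have no slack. The next lemma instead reproduces prescribed joint distributions exactly at finitely many priors, while keeping payoff guarantees at all the others.

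Say that a map $g:\Delta(\Omega)\to\R^{\Omega\times A}$ \emph{secures} $(v,w)$ if $u_r(g(p))\geq v$ and $u_s(g(p))\geq w$ for all $p\in P$. The coordinates of $g$ may be negative. I use the following theorem of \cite{polya1928}: if a homogeneous polynomial $G$ is strictly positive on $\Delta(\Omega)$, then $(\sum_\omega p(\omega))^lG(p)$ has nonnegative coefficients for all large $l$.

\begin{lemma}\label{lem:interpolation}
Let $\sigma^\circ$ be a statistical experiment with $m$ draws and support $E$, whose outcome secures $(v,w)$. Let $q_1,\dots,q_k\in P$ be distinct. For each $j$, let $g_j:\Delta(\Omega)\to\R^E$ be a polynomial map such that $g_j$ secures $(v,w)$, $\marg g_j(p)=p$ for all $p$, and $g_j(q_j)$ is strictly positive on $E$. Then there is a statistical experiment $\hat\sigma$ with finitely many draws whose outcome secures $(v,w)$ and satisfies $\pi^{(q_j,\hat\sigma)}=g_j(q_j)$ for all $j$.
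\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:interpolation}]
Let $f^\circ=(f^\circ_e)_{e\in E}$ be the outcome of $\sigma^\circ$. I first construct a polynomial that peaks at $q_j$. With $|\cdot|$ the Euclidean norm, let
\[
h_j(p)=\prod_{e\in E}f_e^\circ(p)\prod_{i\neq j}\tfrac12|p-q_i|^2.
\]
It takes values in $[0,1]$ on $\Delta(\Omega)$, and $t_j:=h_j(q_j)>0$. Choose an integer $l\geq1$ with $(l+1)t_j\geq1$. The polynomial $t\,(1-t/((l+1)t_j))^l$ is nonnegative on $[0,1]$ and is maximized there at $t_j$. Let $\psi_j$ be its multiple with $\psi_j(t_j)=1$, and set
\[
b_j(p)=\psi_j(h_j(p))\left(1-\tfrac12|p-q_j|^2\right).
\]
On $\Delta(\Omega)$, $b_j$ takes values in $[0,1]$, equals $1$ at $q_j$ and nowhere else, and vanishes at $q_i$ for $i\neq j$. As a polynomial, it is divisible by every $f_e^\circ$.

For an integer $L\geq1$, define
\[
\theta_j=b_j^L\prod_{i\neq j}(1-b_i^L),\qquad
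\theta_0=1-\sum_{j=1}^k\theta_j,\qquad
f=\theta_0f^\circ+\sum_{j=1}^k\theta_jg_j.
\]
The sum $\sum_{j\geq1}\theta_j$ is the probability that exactly one of $k$ independent events with probabilities $b_j^L$ occurs. So $\theta_0\geq0$, and $f(p)$ is a convex combination of $f^\circ(p)$ and the $g_j(p)$. It follows that $f$ secures $(v,w)$ and that $\marg f(p)=p$. Also $f(q_j)=g_j(q_j)$. It remains to show that $f$ is an outcome when $L$ is large.

Write $f_e=f_e^\circ G_e$, where
\[
G_e=\theta_0+\sum_{j=1}^k(\theta_j/f_e^\circ)\,g_{j,e}
\]
is a polynomial. Choose disjoint open neighborhoods $N_j$ of $q_j$ in $\Delta(\Omega)$ and $c\in(0,1]$ such that $f_e^\circ>0$ and $g_{j,e}/f_e^\circ\geq c$ on $N_j$ for all $e\in E$. Outside $N_j$, $b_j$ is bounded away from $1$. Hence both $\theta_j$ and
\[
\theta_j/f_e^\circ=(b_j/f_e^\circ)\,b_j^{L-1}\prod_{i\neq j}(1-b_i^L)
\]
tend to zero uniformly there as $L\to\infty$. Thus $G_e\geq1-\theta_j+c\,\theta_j-o(1)\geq c-o(1)$ uniformly on $N_j$, and $G_e\to1$ uniformly outside $\bigcup_jN_j$. Fix $L$ such that every $G_e$ is strictly positive on $\Delta(\Omega)$.

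Homogenize the $G_e$ using $\sum_\omega p(\omega)=1$ and apply P\'olya's theorem. On $\Delta(\Omega)$ they agree with homogeneous polynomials of a common degree with nonnegative coefficients. By \eqref{eq:outcome}, $f^\circ_{(\omega,a)}(p)/p(\omega)$ is homogeneous of degree $m$ with nonnegative coefficients. Therefore, for some $n$ and all $p\in\Delta(\Omega)$,
\[
f_{(\omega,a)}(p)=p(\omega)\sum_{x\in\Omega^n}\hat\sigma(a|\omega,x)\,p(x_1)\cdots p(x_n),
\]
where $\hat\sigma$ is nonnegative, symmetric in $(x_1,\dots,x_n)$, and zero for $(\omega,a)\notin E$. Since $\marg f(p)=p$, the homogeneous polynomial $\sum_x\sum_a\hat\sigma(a|\omega,x)p(x_1)\cdots p(x_n)$ equals $1$ on the interior of $\Delta(\Omega)$, so it is $(\sum_{\omega'}p(\omega'))^n$. Comparing coefficients and using symmetry gives $\sum_a\hat\sigma(a|\omega,x)=1$. Thus $\hat\sigma$ is an experiment with outcome $f$.
\end{proof}

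\section{No Gain with Finitely Many Draws}

Fix an obedient ambiguous experiment $\Sigma$ with $m$ draws, and let $v=U_r(\Sigma)$ and $w=U_s(\Sigma)$. Take $(\lambda_j,p_j,\sigma_j)_{j=1}^k$ and $\bar\pi$ from Lemma \ref{lem:obedience}, with distinct $p_j$. Let $f_j$ and $E_j$ be the outcome and the support of $\sigma_j$. Each $f_j$ secures $(v,w)$, and $E=\bigcup_jE_j$ is the support of $\bar\pi$. Define
\[
D=\{d\in\R^E\mid\marg d=0\},
\]
the set of ways to move probability between recommendations within each state.

Lemma \ref{lem:interpolation} does not apply to the $f_j$ directly, because their supports may differ, whereas a statistical experiment has the same support under all priors. The next lemma equalizes the supports. It relies on the fact that each $\sigma_j$ is the receiver's worst experiment at $p_j$.

\begin{lemma}\label{lem:support}
There are $d_1,\dots,d_k\in D$ with $\sum_j\lambda_jd_j=0$ such that, for every $j$, $u_r(d_j)=0$ and $f_j(p_j)+d_j$ is strictly positive on $E$.
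\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:support}]
Let $Z$ be the linear space of $(d_j)_j\in D^k$ with $\sum_jd_j=0$ and $u_r(d_j)=0$ for all $j$. It suffices to find an element of $Z$ with $d_j>0$ on $E\setminus E_j$ for every $j$. The vectors $\varepsilon d_j/\lambda_j$ then have the required properties for small $\varepsilon>0$.

Suppose there is none. By Gordan's theorem of the alternative, there are $c_j\in\R_+^E$, not all zero, such that $c_j$ vanishes on $E_j$ and $(c_j)_j$ is orthogonal to $Z$. So $(c_j)_j$ is a linear combination of the constraints defining $Z$:
\[
c_j(\omega,a)=y(\omega,a)+t_ju_r(a,\omega)+z_j(\omega),\quad\forall(\omega,a)\in E,
\]
for some $y\in\R^E$, $t_j\in\R$ and $z_j\in\R^\Omega$. Take any two indices, labeled so that $t_i\geq t_j$, and let $d=f_i(p_j)-f_j(p_j)\in D$. Then $u_r(d)\geq0$, because $u_r(f_i(p_j))\geq v=u_r(f_j(p_j))$. Hence
\[
0\leq(t_i-t_j)u_r(d)=\langle c_i-c_j,d\rangle=-\langle c_i,f_j(p_j)\rangle-\langle c_j,f_i(p_j)\rangle.
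\]
The last two inner products are nonnegative, so both are zero. Since $p_j$ has full support, $c_i$ vanishes on $E_j$ and $c_j$ vanishes on $E_i$. This holds for every pair of indices, so every $c_j$ vanishes on $E$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:nogain}
Suppose every prior in $P$ has full support. For every obedient ambiguous experiment $\Sigma$ with $m\geq0$ draws, there is an obedient statistical experiment $\hat\sigma$ with finitely many draws such that
\[
U_r(\hat\sigma)=U_r(\Sigma)\quad\text{and}\quad U_s(\hat\sigma)\geq U_s(\Sigma).
\]
In particular, for every $m$ there is an $n$ with $\Vs_n\geq\Va_m$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:nogain}]
Let $\sigma^\circ=\sum_j\lambda_j\sigma_j$. Its support is $E$ and its outcome $f^\circ$ secures $(v,w)$. There are two cases.

\emph{Case 1: every $d\in D$ with $u_r(d)=0$ has $u_s(d)=0$.} Take the $d_j$ from Lemma \ref{lem:support} and let $g_j=f_j+d_j$. Adding $d_j$ changes neither the marginal nor either payoff, so Lemma \ref{lem:interpolation} applies with $q_j=p_j$. The outcome of the resulting $\hat\sigma$ secures $(v,w)$ and gives the receiver exactly $v$ at each $p_j$. Hence $U_r(\hat\sigma)=v$ and $U_s(\hat\sigma)\geq w$. Moreover,
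\[
\sum_j\lambda_j\pi^{(p_j,\hat\sigma)}=\sum_j\lambda_j\,(f_j(p_j)+d_j)=\bar\pi\in\Pi^*,
\]
so $\hat\sigma$ is obedient by Lemma \ref{lem:obedience}.

\emph{Case 2: some $d^s\in D$ has $u_r(d^s)=0$ and $u_s(d^s)=1$.} Here I make the average prior $\bar p=\marg\bar\pi\in P$ a worst-case prior. Notice that $u_r(\bar\pi)=v$ and $u_s(\bar\pi)\geq w$. Let
\[
g^0(p)(\omega,a)=p(\omega)\,\bar\pi(\omega,a)/\bar p(\omega).
\]
If $u_r$ vanishes on $D$, then $u_r(g^0(p))=u_r(f^\circ(p))\geq v$ on $P$, and I set $g^1=g^0$. Otherwise, choose $d^r\in D$ with $u_r(d^r)=1$ and set $g^1=g^0+(v-u_r(g^0))\,d^r$. Either way, $u_r(g^1)\geq v$ on $P$ and $g^1(\bar p)=\bar\pi$. Finally, let
\[
g=g^1+\big(u_s(\bar\pi)-u_s(g^1)\big)\,d^s.
\]
This affine map secures $(v,w)$ and satisfies $\marg g(p)=p$. Also $g(\bar p)=\bar\pi$ is strictly positive on $E$. Lemma \ref{lem:interpolation}, applied at the single prior $\bar p$, gives $\hat\sigma$ whose outcome secures $(v,w)$ and has $\pi^{(\bar p,\hat\sigma)}=\bar\pi$. Thus $U_r(\hat\sigma)=v$, $U_s(\hat\sigma)\geq w$, and $\hat\sigma$ is obedient by Lemma \ref{lem:obedience}.

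The last claim follows because $\Va_m$ is attained.
\end{proof}

In binary games one can take $n=m$, by Proposition \ref{prop:binary}. In general, the number of draws must depend on payoffs.

\begin{proposition}\label{prop:unbounded}
There are $\Omega$, $A$, $u_s$ and a segment $P$ of full-support priors, with $|\Omega|=|A|=4$, such that for every $n\geq0$ some $u_r$ gives $\Vs_n<\Va_0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:unbounded}]
Let $\Omega=\{1,2,3,4\}$, $A=\{a,b,c,o\}$, and let $P$ consist of the priors $p_t=(\frac14,\frac14,t,\frac12-t)$ with $t\in[\frac18,\frac14]$. Fix $n$ and $\alpha>0$ with $2(n+1)8^{n+1}\alpha<1$. Let $K=6(1-\alpha)/(2+\alpha)$. The receiver's payoffs are
\[
\begin{array}{c|cccc}
 & 1&2&3&4\\\hline
a & 0^* & 1^* & -3 & -3\\
b & -3 & 0^* & 0^* & -3\\
c & -3 & -3 & -1^* & 0^*\\
o & 2(1-\alpha) & -1 & 2 & -K
\end{array}
\]
The sender gets $1$ in the starred cells and $0$ elsewhere.

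Let $\sigma_U$ recommend $(a,a,c,c)$ in the four states, let $\sigma_L$ recommend $(a,b,b,c)$, and let $\Sigma$ be their convex hull. Under $p_t$ they give the receiver $\frac14-t$ and $0$, so $U_r(\Sigma)=0$. Consider $(1-\alpha)\,p_{1/4}\times\sigma_U+\alpha\,p_{1/8}\times\sigma_L$, both of whose components give the receiver $0$. Its masses on the recommendations $a$, $b$ and $c$ are
\[
\left(\tfrac14,\tfrac{1-\alpha}4,0,0\right),\qquad
\left(0,\tfrac\alpha4,\tfrac\alpha8,0\right),\qquad
\left(0,0,\tfrac{1-\alpha}4,\tfrac{2+\alpha}8\right).
\]
Each recommended action ties with $o$ and beats the other two. Thus $\Sigma$ is obedient and $\Va_0=1$.

Suppose that $\Vs_n=1$. Then some obedient $\sigma$ with $n$ draws is supported on the starred cells. Let $\bar\pi$ be given by Lemma \ref{lem:obedience}, with marginal $p_{\bar t}$. Deviations to $o$ from $a$, $b$ and $c$ are unprofitable, which gives in turn
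\begin{equation}\label{eq:chain}
\bar\pi(2,b)\leq\tfrac\alpha4,\qquad
\bar\pi(3,b)\leq\tfrac\alpha8,\qquad
3\left(\bar t-\tfrac\alpha8\right)\leq K\left(\tfrac12-\bar t\right).
\end{equation}
By the first two inequalities, $b$ has probability at most $\alpha$ under some prior. Every $(\omega,x)$ has probability at least $8^{-(n+1)}$, so $\sigma(b|\omega,x)\leq8^{n+1}\alpha$ for all $(\omega,x)$. The receiver's payoff under $p_t$ is
\[
\tfrac14-t-\pi^{(p_t,\sigma)}(2,b)+\pi^{(p_t,\sigma)}(3,b).
\]
The derivative of $p_t^{\otimes(n+1)}$ in $t$ has $\ell_1$ norm at most $2(n+1)$. So this payoff has derivative at most $-1+2(n+1)8^{n+1}\alpha<0$. The only worst-case prior is therefore $p_{1/4}$, and $\bar t=\frac14$. The last inequality in \eqref{eq:chain} becomes $K\geq3(1-\alpha/2)$, which contradicts $K<3(1-\alpha)$.
\end{proof}

\section{The Value of Many Draws}

By Theorem \ref{thm:nogain}, $\Vs_n$ and $\Va_n$ have the same limit. This section computes it.

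Let $J$ be the set of pairs $(\omega,a)$ such that $a$ is optimal for the receiver under some belief that gives $\omega$ positive probability. Every element of $\Pi^*$ is supported in $J$. Since $\Pi^*$ is convex, some element has support exactly $J$. Define
\[
Q(p,v,w)=\{\gamma\in\R_+^J\mid\marg\gamma=p,\ u_r(\gamma)\geq v,\ u_s(\gamma)\geq w\},
\]
and consider the program
\begin{equation}\label{program:limit}
\begin{aligned}
V^*=\max_{\pi,\,w}\quad & w\\
\text{s.t.}\quad & \pi\in\Pi^*,\quad\marg\pi\in P,\quad u_s(\pi)\geq w,\\
& Q(p,u_r(\pi),w)\neq\emptyset\quad\forall p\in P.
\end{aligned}
\end{equation}
The sender picks one prior and an obedient joint distribution for it. At every other prior, she needs only a distribution on $J$ that gives the receiver no less and gives her at least $w$.

The feasible set is closed and convex, and $w$ is bounded above. It is nonempty, since one can take full disclosure at the prior where it is worth least to the receiver, together with a low $w$. The last constraint needs checking only at extreme points of $P$, so \eqref{program:limit} is a linear program when $P$ is a polytope.

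The proof below uses the error bound of \cite{hoffman1952}: for each matrix $T$ there is a constant $H$ such that, whenever $\{y\mid Ty\leq b\}$ is nonempty, the distance from any point to this set is at most $H$ times that point's largest constraint violation. The constant does not depend on $b$.

\begin{theorem}\label{thm:value}
Suppose every prior in $P$ has full support. There is a constant $C$, depending on the game, such that for all $n\geq1$,
\[
V^*-\frac{C}{\sqrt n}\leq\Vs_n\leq\Va_n\leq V^*.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Let $\Sigma$ satisfy \eqref{eq:certificate}. The support of $\sigma_1$ is contained in that of $\bar\pi$, and hence in $J$. So $\pi^{(p,\sigma_1)}\in Q(p,u_r(\bar\pi),U_s(\Sigma))$ for all $p\in P$, and $(\bar\pi,U_s(\Sigma))$ is feasible in \eqref{program:limit}. This proves the upper bound.

For the lower bound, rescale payoffs so that $|u_i|\leq1$, and let $\|\cdot\|$ be the $\ell_1$ norm. Let $\phi$ be the experiment without draws that recommends, in each state, the sender's favorite among the receiver's optimal actions. It is obedient. Let
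\[
\overline v=\min_{p\in P}u_r(p\times\phi),\qquad
\underline v=\min_{p\in P}\max_a\sum_\omega p(\omega)u_r(a,\omega),\qquad
\Gamma=\overline v-\underline v\geq0.
\]
If $\Gamma=0$, information is worthless to the receiver at a prior attaining $\overline v$. By full support, some action is then optimal in every state, so $J$ contains only pairs $(\omega,a)$ with $a$ optimal at $\omega$. Hence $V^*\leq U_s(\phi)\leq\Vs_n$, as required. Assume from now on that $\Gamma>0$.

I first fix the constants. Let $H$ be a Hoffman constant for the system defining $Q$, and let $K=2H(H+3)+H+1$. Let $\zeta$ be a positive multiple of an element of $\Pi^*$ with support $J$, small enough that $2\marg\zeta\leq p$ for all $p\in P$. Set
\[
\eta=2\sqrt{|\Omega|/n},\qquad
\varepsilon=\frac{K\eta}{\min_{e\in J}\zeta(e)},\qquad
\delta=\frac{(H+4)\eta+4\varepsilon}{\Gamma}.
\]
All three are constant multiples of $n^{-1/2}$. By enlarging $C$, it suffices to treat $n$ so large that $\varepsilon\leq1/4$ and $\delta\leq1$.

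\emph{Step 1: a joint distribution for each prior.} Let $(\pi^*,V^*)$ solve \eqref{program:limit}. Let $\underline\pi\in\Pi^*$ pair a prior attaining $\underline v$ with a constant action that is optimal under it. Define
\[
\pi_0=(1-\delta)\pi^*+\delta\underline\pi,\qquad p_0=\marg\pi_0,\qquad v_0=u_r(\pi_0),\qquad w_0=V^*-2\delta.
\]
Then $\pi_0\in\Pi^*$, $p_0\in P$ and $u_s(\pi_0)\geq w_0$. For $q\in P$, mixing an element of $Q(q,u_r(\pi^*),V^*)$ with $q\times\phi$, with weight $\delta$ on the latter, gives an element of $Q(q,v_0+\delta\Gamma,w_0)$. Let
\[
\rho(q)=\min\{\delta\Gamma,\|q-p_0\|\}.
\]
The set $Q(q,v_0+\rho(q),w_0)$ is then nonempty, and $\pi_0$ violates its constraints by at most $\|q-p_0\|$. So it contains some $\gamma_q$ with $\|\gamma_q-\pi_0\|\leq H\|q-p_0\|$.

\emph{Step 2: estimating the prior.} Let $\hat p=\hat p(x)$ be a point of $P$ nearest to the empirical distribution of $x$. Under $p\in P$, the empirical distribution has expected distance at most $\sum_\omega\sqrt{p(\omega)/n}\leq\eta/2$ from $p$. Hence $\mathbb E_p\|\hat p-p\|\leq\eta$. Define
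\[
\sigma^0(a|\omega,x)=\gamma_{\hat p}(\omega,a)/\hat p(\omega),
\]
and let $f$ be its outcome. Then $f(p)$ is supported in $J$, and $\|f(p)-\mathbb E_p\gamma_{\hat p}\|\leq\eta$ because $\omega$ is independent of $x$. Since $\rho$ is $1$-Lipschitz, for all $p\in P$,
\begin{align}
u_s(f(p))&\geq w_0-\eta,\label{eq:a}\\
u_r(f(p))&\geq v_0+\rho(p)-2\eta,\label{eq:b}\\
\|f(p)-\pi_0\|&\leq H\|p-p_0\|+(H+1)\eta.\label{eq:c}
\end{align}

\emph{Step 3: locating the worst-case priors.} For any experiment $\kappa$ without draws, let $\sigma^\kappa=(1-\varepsilon)\sigma^0+\varepsilon\kappa$, and take $p\in P_r^*(\sigma^\kappa)$. Comparing $p$ with $p_0$ gives
\[
(1-\varepsilon)\,[u_r(f(p))-u_r(f(p_0))]\leq\varepsilon\|p-p_0\|.
\]
By \eqref{eq:b} at $p$ and \eqref{eq:c} at $p_0$,
\[
\rho(p)\leq(H+3)\eta+2\varepsilon\|p-p_0\|<\delta\Gamma.
\]
So $\rho(p)=\|p-p_0\|$, and the first inequality yields $\|p-p_0\|\leq2(H+3)\eta$. By \eqref{eq:c}, $f(p)$ belongs to the compact convex set
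\[
B=\{\beta\in\Delta(J)\mid\marg\beta\in P,\ \|\beta-\pi_0\|\leq K\eta\}.
\]

\emph{Step 4: restoring obedience.} For $\beta\in B$, let $q=\marg\beta$ and $\xi=\varepsilon\zeta+(1-\varepsilon)(\pi_0-\beta)$. The choice of $\varepsilon$ ensures $0\leq\xi\leq2\varepsilon\zeta$, so $\marg\xi\leq\varepsilon q$. Hence
\[
\varepsilon\,(q\times\kappa_\beta)=\xi+(\varepsilon q-\marg\xi)\times\phi
\]
defines an experiment $\kappa_\beta$ without draws, which is continuous in $\beta$. It satisfies
\begin{equation}\label{eq:repair}
(1-\varepsilon)\beta+\varepsilon\,(q\times\kappa_\beta)=(1-\varepsilon)\pi_0+\varepsilon\zeta+(\varepsilon q-\marg\xi)\times\phi\in\Pi^*,
\end{equation}
because each of the three terms on the right satisfies \eqref{eq:obedience}.

By Step 3, the correspondence $\beta\mapsto\co\{f(p)\mid p\in P_r^*(\sigma^{\kappa_\beta})\}$ maps $B$ into itself. By the maximum theorem, it is upper hemicontinuous with nonempty, compact and convex values. Kakutani's theorem gives $\beta=\sum_j\lambda_jf(p_j)$ with all $p_j\in P_r^*(\sigma)$, where $\sigma=\sigma^{\kappa_\beta}$. Then $q=\sum_j\lambda_jp_j$, so $\sum_j\lambda_j\pi^{(p_j,\sigma)}$ is the left side of \eqref{eq:repair}. Thus $\sigma$ is obedient by Lemma \ref{lem:obedience}. By \eqref{eq:a}, $U_s(\sigma)\geq V^*-2\delta-\eta-2\varepsilon$.
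\end{proof}

In the prosecutor's problem, $V^*=3/5$. Any feasible $\pi$ has $u_r(\pi)\geq3/5$, so the constraint at $p=1/5$ gives $w\leq1/5+2/5$. Conversely, convicting all the guilty and a mass $2/5$ of the innocent gives the judge $3/5$ and the prosecutor $p+2/5$, and this distribution lies in $\Pi^*$ at $p=2/5$.

When every action is optimal under some full-support belief, so that $J=\Omega\times A$, no ambiguous device improves on $V^*$, however it is correlated with the prior. To see this, describe a device by a compact set $\Pi\subseteq\Delta(\Omega\times A)$ whose set of marginals is $P$, and let $v$ and $w$ be the minima of $u_r$ and $u_s$ on $\Pi$. If obedience is optimal against $\Pi$, the minimax theorem gives $\bar\pi\in\Pi^*\cap\co\Pi$ with $u_r(\bar\pi)=v$. Since $\Pi$ meets $Q(p,v,w)$ for every $p\in P$, the pair $(\bar\pi,w)$ is feasible in \eqref{program:limit}.

Finally, the rate of convergence to $V^*$ cannot be improved, even with ambiguous experiments.

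\begin{proposition}\label{prop:rate}
There is a game with $|\Omega|=|A|=2$ and full-support priors in which $V^*-\Va_n\geq1/(24\sqrt{n+1})$ for every $n\geq0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $\Omega=A=\{0,1\}$, let the probability $p$ of state $1$ range over $[\frac12,\frac34]$, and let $u_r(a,\omega)=\mathbf 1\{a=\omega\}$ and $u_s(a,\omega)=\omega-a$. Here $J=\Omega\times A$. Recommending action $1$ on a mass $p-\frac12$ of state $1$, and action $0$ otherwise, gives both players $\frac12$. At $p=\frac12$ this distribution lies in $\Pi^*$, and no distribution gives the sender more. Hence $V^*=\frac12$.

Let $\Sigma$ be obedient with $n$ draws and $U_s(\Sigma)=\frac12-\varepsilon$. Fix $\sigma\in\Sigma$, and let $F(p)$ be the probability that it recommends action $1$. The receiver secures $\frac12$ by tossing a coin, while obedience gives him at most $1-p+F(p)$. The sender gets $p-F(p)$. Therefore
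\[
p-\tfrac12\leq F(p)\leq p-\tfrac12+\varepsilon,\quad\forall p\in[\tfrac12,\tfrac34].
\]
Let $t=1/(4\sqrt{n+1})$, $p_1=\frac12+\frac t2$ and $p_2=\frac12+\frac t{1+t^2}$. Both priors lie in $P$, and
\[
p_1^2=(1+t^2)\cdot\tfrac12\cdot p_2,\qquad(1-p_1)^2=(1+t^2)\cdot\tfrac12\cdot(1-p_2).
\]
Applying the Cauchy--Schwarz inequality to the sum over $(\omega,x)$ that defines $F(p_1)$ gives
\[
\frac{t^2}4\leq F(p_1)^2\leq(1+t^2)^{n+1}F(\tfrac12)F(p_2)\leq e^{1/16}\,\varepsilon\,(t+\varepsilon).
\]
If $\varepsilon\leq t/6$, the right side is at most $\frac7{36}e^{1/16}t^2<t^2/4$. Thus $\varepsilon>t/6=1/(24\sqrt{n+1})$.
\end{proof}

Proposition \ref{prop:rate} concerns the distance to $V^*$. Theorem \ref{thm:value} also bounds the gain from an outside urn, $\Va_n-\Vs_n$, by $C/\sqrt n$. I do not know whether that bound is tight, or whether Theorem \ref{thm:nogain} holds without full support.

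\end{document}
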